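\documentclass[10pt,journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\e}{\varepsilon}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\Error}{\mathrm{Error}}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{A Short Proof of the Slepian-Wolf and Broadcast Channel
  Coding Theorems Based on Strong Hash Property}
\author{Claude}
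\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The purpose of this paper is to give a short proof of the theorems of
  Muramatsu and Miyake on Slepian-Wolf codes and private-message broadcast
  codes built from an arbitrary ensemble with a strong hash property.
  We keep their hypotheses and their codes. Alphabets are finite, sources
  and channels are stationary and memoryless, and the broadcast encoder
  breaks ties by any order fixed in advance.
  The main observation is that, for each single sequence, the ensemble is
  almost universal outside an event of vanishing probability.
  One count of the expected number of sequences in a bin then replaces the
  collision-resistance, saturation, and concatenation lemmas, for any
  number of terminals.
  If the tie-breaking order may be chosen, the same count also removes
  their lower bound on the total binning rate of the broadcast code.
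\end{abstract}

\section{Introduction}
The purpose of this paper is to simplify the proof of the coding theorems
of Muramatsu and Miyake \cite[Theorems 2--5]{MM10}.
These theorems start from ensembles of possibly nonlinear functions with a
strong hash property. They show that a particular Slepian-Wolf code and a
particular broadcast channel code made from these functions have vanishing
error probability under explicit rate conditions.
We prove them for the same codes and under the same conditions
(Theorems~\ref{thm:sw} and~\ref{thm:bc}).
The broadcast theorem is the main one.

The rate region for separate coding of correlated sources was found in
\cite{SW73}. It is attained by random binning \cite{C75} and by linear
codes \cite{CSI82}.
For the broadcast channel \cite{C72}, we consider Marton's inner bound
with two auxiliary variables \cite{M79}, whose classical proof is the
second-moment argument of \cite{EM81}.
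According to a recent preprint \cite{HLL26}, even the general form of this
bound can be smaller than the capacity region.
Short proofs of the inner bound are given in \cite{YAG13} and \cite{LA18}.
They use independently generated codewords, so they do not give the
theorem for a prescribed ensemble of functions.
The codes in \cite{MM18} and \cite{M22} do use such ensembles, but their
channel encoders are stochastic. The analysis in \cite{MM18} rests on
multi-domain balanced-coloring and collision-resistance lemmas.

The proof in \cite{MM10} first deduces a weaker hash property, in order to
import the collision-resistance and saturation lemmas of \cite{HASH}.
It then shows that the strong property is preserved by concatenation, and
extends both imported lemmas to several domains.
The exceptional collisions that the hash property permits are tracked
through all of these steps \cite[Lemmas 1--7]{MM10}.
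The broadcast theorem also uses conditionally typical sets and an
auxiliary sequence tuned to the speed at which the exceptional collisions
become rare.

Two observations make these steps unnecessary.
\begin{enumerate}
  \item For one fixed sequence, all exceptional collisions can be excluded
  by a single event of probability close to one. On this event the
  functions behave at that sequence almost like universal hash functions
  \cite{CW}, so collision probabilities simply multiply
  (Lemma~\ref{lem:hash}).
  \item The encoder, like the decoders, can be analyzed one sequence at a
  time. If each member of a set is weighted by the reciprocal of the number
  of members in its bin, then the total weight is the number of occupied
  bins. Each term of this sum may therefore be conditioned on its own event.
\end{enumerate}
The resulting proof uses no lemma from \cite{MM10} or \cite{HASH}.
It treats $k$ terminals at once, whereas \cite{MM10} supplies lemmas for
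$k\geq3$ and leaves the rest to analogy.

Several ingredients are known.
The first observation is a pointwise form of expurgation \cite{G63}.
The closest result is \cite[Lemma 5]{MM16}, which expurgates an ensemble
of linear functions for all sequences simultaneously. That is impossible
for general ensembles (Remark~\ref{rem:pointwise}).
Sorting competitors by the components in which they differ comes from
\cite{C75}.
Reciprocal weights appear in de Caen's bound on the probability of a union
\cite{DC97}, and the use of Jensen's inequality in place of a covering
lemma is due to Yassaee, Aref, and Gohari \cite{YAG13}.
The codes, and the idea of looking at an initial segment in the order of
divergence, are those of \cite{MM10}.

\section{Definitions and Notations}
All alphabets are finite and logarithms are to base $2$.
Let $\K\equiv\{1,\ldots,k\}$, and let $\J^c\equiv\K\setminus\J$ for
$\J\subset\K$.
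Let $U_{\K}\equiv(U_1,\ldots,U_k)$ have distribution $\mu_{U_{\K}}$ on
$\U_{\K}\equiv\U_1\times\cdots\times\U_k$.
A distribution evaluated at sequences means its $n$-fold product.

A member $\uu$ of $\U_{\K}^n$ has components $\uu_j\in\U_j^n$, letters
$u_{\K,i}\in\U_{\K}$, and empirical distribution $\nu_{\uu}$ on $\U_{\K}$.
We write $\uu_{\J}\equiv\{\uu_j\}_{j\in\J}$ and
\[
  D(\uu)\equiv D(\nu_{\uu}\|\mu_{U_{\K}})
  =\sum_{u}\nu_{\uu}(u)\log\frac{\nu_{\uu}(u)}{\mu_{U_{\K}}(u)}
  \in[0,\infty].
\]
The sections of a set $\G\subset\U_{\K}^n$ through $\uu$ are
\[
  \G_{\J}(\uu)\equiv\{\uu'\in\G:\uu'_{\J^c}=\uu_{\J^c}\}.
\]
In particular, $\G_{\K}(\uu)=\G$.

Probability and expectation are denoted by $P$ and $E$.
Every $o(1)$ tends to zero as $n\to\infty$, uniformly in the sequences and
sets under discussion.
The following standard facts are proved in Appendix~\ref{app:typical}.

\begin{lem}
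\label{lem:typical}
There is a sequence $\gamma_n\to0$ such that
$\T\equiv\{\uu:D(\uu)\leq\gamma_n\}$ satisfies $\mu_{U_{\K}}(\T)\to1$.
The letters of each $\uu\in\T$ lie in the support of $\mu_{U_{\K}}$, and
\begin{align}
  \frac1n\sum_{i=1}^n\phi(u_{\K,i})&=E[\phi(U_{\K})]+o(1)
  \label{eq:average}
  \\
  |\T_{\J}(\uu)|&\leq2^{n[H(U_{\J}|U_{\J^c})+o(1)]}
  \label{eq:section}
  \\
  |\T|&\geq2^{n[H(U_{\K})-o(1)]}
  \label{eq:size}
\end{align}
for $\uu\in\T$, every fixed real function $\phi$ on that support, and
every non-empty $\J\subset\K$.
\end{lem}

\section{Strong $(\boldsymbol{\alpha},\boldsymbol{\beta})$-Hash Property}

\subsection{Definition}
An {\em ensemble} gives, for each $n$, a set $\A$ of functions on $\U^n$
and a random member $\sfA$ of $\A$.
The value of $A$ at $\vv$ is written $A\vv$, and
$\im\A\equiv\{A\vv:A\in\A,\ \vv\in\U^n\}$.
The ensemble has {\em rate} $R$ if $\frac1n\log|\im\A|\to R$.

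\begin{df}[{\cite[Definition 1]{MM10}}]
\label{df:hash}
An ensemble has a {\em strong hash property} if there are
$\alpha=\alpha(n)\to1$ and $\beta=\beta(n)\to0$ such that every
$\vv\in\U^n$ satisfies
\begin{equation}
  \sum_{\substack{\vv'\neq\vv\\
      P(\sfA\vv'=\sfA\vv)>\alpha/|\im\A|}}
  P(\sfA\vv'=\sfA\vv)\leq\beta.
  \label{eq:hash}
\end{equation}
\end{df}

Universal classes of hash functions are examples, and so are suitable
ensembles of sparse matrices \cite[Section III-B]{MM10}.
We neither use nor reprove this, since the property is a hypothesis of the
coding theorems both here and in \cite{MM10}.

\subsection{Number of Sequences in a Bin}
Suppose that the $j$-th component of $\U_{\K}^n$ is hashed either by one
function $\sfA_j$ or by two functions $\sfA_j$ and $\sfA'_j$.
Let $N_j\equiv|\im\A_j|$ in the first case and
$N_j\equiv|\im\A_j||\im\A'_j|$ in the second, and let
$N_{\J}\equiv\prod_{j\in\J}N_j$.
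Prescribing the value of every function defines a subset of $\U_{\K}^n$,
which we call a {\em bin}. There are $N_{\K}$ bins, and some may be empty.
For $\G\subset\U_{\K}^n$, let
\[
  L_{\G}(\uu)\equiv
  |\{\uu'\in\G\setminus\{\uu\}:\uu'\ \text{is in the bin of}\ \uu\}|.
\]
The hash property enters our proofs only through the next lemma, which is
proved in Appendix~\ref{app:hash}.

\begin{lem}
\label{lem:hash}
Assume that the functions are drawn independently from ensembles with a
strong hash property.
For each $\uu\in\U_{\K}^n$ there is an event $\Omega_{\uu}$ of probability
$1-o(1)$ such that every non-random set $\G\subset\U_{\K}^n$ satisfies
\begin{equation}
  E[L_{\G}(\uu)\mid\Omega_{\uu}]
  \leq[1+o(1)]\sum_{\emptyset\neq\J\subset\K}
  \frac{|\G_{\J}(\uu)|}{N_{\J}}.
  \label{eq:load}
\end{equation}
In particular, if the sum is $o(1)$, then $P(L_{\G}(\uu)\geq1)=o(1)$.
\end{lem}

\begin{rem}
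\label{rem:pointwise}
The event must be allowed to depend on $\uu$, even when $k=1$.
Take random binning with $M$ bins, where $M$ is exponential in $n$.
Fix $n$ disjoint pairs of sequences, pick one pair uniformly, and move its
second member to the bin of its first.
Then (\ref{eq:hash}) holds with $\alpha=1$ and $\beta=1/n+1/M$.
However, given any event of positive probability, one of the $n$ pairs
collides with probability at least $1/n$, which is far above $1/M$.
\end{rem}

\section{Slepian-Wolf Source Coding}
In this section, $U_{\K}$ is a $k$-tuple of correlated stationary
memoryless sources with output $\uu$.
The $j$-th encoder sends $\ba_j\equiv A_j\uu_j$, and the decoder outputs
\[
  \arg\min_{\uu':\ A_j\uu'_j=\ba_j\ \text{for all}\ j\in\K}D(\uu'),
\]
with ties broken arbitrarily.
Let $\Error(A_{\K})$ be the probability that this output differs from $\uu$.
The following is \cite[Theorem 4]{MM10}, and the case $k=2$ is
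\cite[Theorem 2]{MM10}.\footnote{Theorems 4 and 5 of \cite{MM10} omit the
  word `strong,' but they rest on \cite[Lemma 7]{MM10}, which assumes
  (\ref{eq:hash}).}
We prove it in Section~\ref{sec:proof-sw}.

\begin{thm}
\label{thm:sw}
For each $j\in\K$, let $\A_j$ be an ensemble on $\U_j^n$ with rate $R_j$
and a strong hash property. Assume that
\begin{equation}
  \sum_{j\in\J}R_j>H(U_{\J}|U_{\J^c})
  \quad\text{for all non-empty}\ \J\subset\K.
  \label{eq:sw}
\end{equation}
Then $E[\Error(\sfA_{\K})]\to0$ for independently drawn functions.
Hence, for each $\delta>0$ and all large $n$, some choice of
$A_j\in\A_j$ has $\Error(A_{\K})<\delta$.
\end{thm}

\section{Broadcast Channel Coding}
\label{sec:bc}
In this section, one sender transmits $k$ private messages over a
stationary memoryless channel $\mu_{Y_{\K}|X}$.
We fix $\mu_{U_{\K}}$ and $\mu_{X|U_{\K}}$, and give $(U_{\K},X,Y_{\K})$
the joint distribution $\mu_{U_{\K}}\mu_{X|U_{\K}}\mu_{Y_{\K}|X}$.

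A {\em divergence order} is a total order on $\U_{\K}^n$ in which $\uu$
precedes $\uu'$ whenever $D(\uu)<D(\uu')$.
It is a tie-breaking rule for minimizing $D$. For example, ties may be
broken lexicographically.

The code is specified by a divergence order, functions $A_j\in\A_j$ and
$A'_j\in\A'_j$ on $\U_j^n$, and vectors $\ba_j\in\im\A_j$.
The messages $\mm_j$ are independent and uniform on $\im\A'_j$.
The encoder selects the first member $\uu$ of the bin
\[
  \{\uu':A_j\uu'_j=\ba_j\ \text{and}\ A'_j\uu'_j=\mm_j
  \ \text{for all}\ j\in\K\}
\]
and obtains the channel input by applying $\mu_{X|U_{\K}}$ to each letter
of $\uu$. If the bin is empty, it sends an arbitrary input.
On receiving $\yy_j$, the $j$-th decoder outputs
\[
  A'_j\left[\arg\max_{\vv:\ A_j\vv=\ba_j}\mu_{U_j|Y_j}(\vv|\yy_j)\right],
\]
with ties broken arbitrarily.
Let $\Error(A_{\K},A'_{\K},\ba_{\K})$ be the probability that at least one
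message is decoded incorrectly.
The next theorem is proved in Section~\ref{sec:proof-bc}.

\begin{thm}
\label{thm:bc}
For each $j\in\K$, let $\A_j$ and $\A'_j$ be ensembles on $\U_j^n$ with a
strong hash property and with rates $r_j$ and $R_j$, respectively.
Assume that, for some $\e>0$,
\begin{gather}
  r_j>H(U_j|Y_j)\quad\text{for all}\ j\in\K
  \label{eq:r}
  \\
  \sum_{j\in\J}[r_j+R_j]<H(U_{\J})-\e
  \quad\text{for all non-empty}\ \J\subsetneq\K
  \label{eq:partial}
  \\
  H(U_{\K})-\e<\sum_{j\in\K}[r_j+R_j]<H(U_{\K}).
  \label{eq:total}
\end{gather}
Fix any divergence order for each $n$.
Then the error probability, averaged over independently drawn functions
and independent uniform vectors $\ba_j\in\im\A_j$, tends to zero.
Hence, for each $\delta>0$ and all large $n$, there are $A_j\in\A_j$,
$A'_j\in\A'_j$, and $\ba_j\in\im\A_j$ such that the $j$-th message has
rate above $R_j-\delta$ for every $j$ and
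\[
  \Error(A_{\K},A'_{\K},\ba_{\K})<\delta.
\]
\end{thm}

This is \cite[Theorem 5]{MM10}.
Taking $k=2$, $(U_1,U_2)=(U,V)$, $(Y_1,Y_2)=(Y,Z)$, and $X=f(U,V)$ gives
\cite[Theorem 3]{MM10}, whose encoder is deterministic.

\begin{rem}
No tie-breaking rule is named in \cite{MM10}.
The proof there lists the sequences by increasing divergence and uses the
fact that the encoder selects from an initial segment of the list whenever
it can. A divergence order makes this convention explicit.
\end{rem}

\section{Extension to Lower Binning Rates}
If the tie-breaking rule may be chosen, the lower bound in
(\ref{eq:total}) can be dropped.
This result is not needed for Theorems~\ref{thm:sw} and~\ref{thm:bc}.
We prove it in Section~\ref{sec:proof-low}.

\begin{thm}
\label{thm:low}
Let the ensembles be as in Theorem~\ref{thm:bc}.
Assume (\ref{eq:r}) and, in place of (\ref{eq:partial}) and
(\ref{eq:total}), assume that
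\begin{equation}
  \sum_{j\in\J}[r_j+R_j]<H(U_{\J})
  \quad\text{for all non-empty}\ \J\subset\K.
  \label{eq:low}
\end{equation}
Then, for each $\delta>0$ and all large $n$, there are a divergence order,
functions, and vectors for which the code of Section~\ref{sec:bc} has
error probability below $\delta$.
\end{thm}

These rate conditions are known for codes with stochastic encoders; see
\cite{OSRB} and \cite[Theorem 4]{MM18}.
Our proof imitates such an encoder by a random order, which is then fixed.

By taking $r_j$ slightly above $H(U_j|Y_j)$, we can meet (\ref{eq:r}) and
(\ref{eq:low}) whenever
\[
  \sum_{j\in\J}R_j<H(U_{\J})-\sum_{j\in\J}H(U_j|Y_j)
  \quad\text{for all non-empty}\ \J\subset\K.
\]
For $k=2$, these are Marton's inequalities
\begin{equation}
  R_1<I(U_1;Y_1),\quad R_2<I(U_2;Y_2),\quad
  R_1+R_2<I(U_1;Y_1)+I(U_2;Y_2)-I(U_1;U_2).
  \label{eq:marton}
\end{equation}

\begin{rem}
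For $k=2$, it is asserted in \cite{MM10} that (\ref{eq:marton}) allows
(\ref{eq:r})--(\ref{eq:total}) to be met.
This is true when $I(U_1;U_2)>0$.
Take $r_1+R_1$ slightly above $\max\{R_1+H(U_1|Y_1),H(U_1|U_2)\}$, and
choose $r_2+R_2$ symmetrically.
In each of the four cases the two maxima add up to less than $H(U_1,U_2)$,
so we can take $\e$ slightly above $H(U_1,U_2)-\sum_j[r_j+R_j]$.
On the other hand, (\ref{eq:partial}) and (\ref{eq:total}) force
$I(U_1;U_2)>\e>0$.
Theorem~\ref{thm:low} covers the remaining case of independent $U_1$ and
$U_2$.
\end{rem}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:sw}}
\label{sec:proof-sw}
Suppose that $\uu\in\T$ is decoded as $\uu'\neq\uu$.
Then $D(\uu')\leq D(\uu)$, so $\uu'\in\T$ and $L_{\T}(\uu)\geq1$.
By (\ref{eq:section}) and (\ref{eq:sw}), each ratio
$|\T_{\J}(\uu)|/N_{\J}$ is $o(1)$.
Lemmas~\ref{lem:typical} and~\ref{lem:hash} therefore give
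\[
  E[\Error(\sfA_{\K})]
  \leq1-\mu_{U_{\K}}(\T)+\max_{\uu\in\T}P(L_{\T}(\uu)\geq1)=o(1).
\]
\eop

\subsection{Proof of Theorem \ref{thm:bc}}
\label{sec:proof-bc}
First, we consider the decoders.
For a fixed $\uu\in\T$, let $\YY_{\K}$ have distribution
$\mu_{Y_{\K}|U_{\K}}(\cdot|\uu)$, independently of the functions.
Let $e(\uu)$ be the conditional probability, given the functions, that for
some $j$ there is $\vv\neq\uu_j$ with
\[
  \sfA_j\vv=\sfA_j\uu_j
  \quad\text{and}\quad
  \mu_{U_j|Y_j}(\vv|\YY_j)\geq\mu_{U_j|Y_j}(\uu_j|\YY_j).
\]
When the encoder selects $\uu$, all messages are decoded correctly with
probability at least $1-e(\uu)$.
We claim that (\ref{eq:r}) implies
\begin{equation}
  E[e(\uu)]=o(1)\quad\text{for}\ \uu\in\T.
  \label{eq:decode}
\end{equation}

Fix $j$ and a number $s$ with $H(U_j|Y_j)<s<r_j$.
The variable $-\log\mu_{U_j|Y_j}(\uu_j|\YY_j)$ is a sum of $n$ independent
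terms. They are bounded by a constant, because the letters of $\uu$ lie in
the support of $\mu_{U_{\K}}$.
The mean of the sum is $n[H(U_j|Y_j)+o(1)]$, by (\ref{eq:average}) with
$\phi(u)\equiv E[-\log\mu_{U_j|Y_j}(U_j|Y_j)\mid U_{\K}=u]$.
By Chebyshev's inequality, $\mu_{U_j|Y_j}(\uu_j|\YY_j)\geq2^{-ns}$ with
probability $1-o(1)$.
For each such value of $\YY_j$, at most $2^{ns}$ sequences $\vv$ are at
least as likely as $\uu_j$.
Since $2^{ns}/|\im\A_j|\to0$, Lemma~\ref{lem:hash} for the single function
$\sfA_j$ shows that the probability that some such $\vv\neq\uu_j$ collides
with $\uu_j$ is $o(1)$.
Summing over $j$ proves (\ref{eq:decode}).

Next, we consider the bins defined by all $2k$ functions.
Fix a positive integer $\kappa$, and let $\cS$ consist of the first
$\kappa N_{\K}$ sequences in the divergence order.
The set $\T$ is an initial segment of this order, and
$|\T|/N_{\K}\to\infty$ by (\ref{eq:size}) and (\ref{eq:total}).
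Thus $\cS$ is well defined and $\cS\subset\T$ for large $n$.
For non-empty $\J\subsetneq\K$, subtracting (\ref{eq:partial}) for $\J^c$
from the lower bound in (\ref{eq:total}) gives
\[
  \sum_{j\in\J}[r_j+R_j]>H(U_{\J}|U_{\J^c}).
\]
By (\ref{eq:section}), the terms with $\J\neq\K$ in (\ref{eq:load}) for
$\G=\cS$ therefore vanish, while the term with $\J=\K$ equals $\kappa$.
Hence
\begin{equation}
  E[L_{\cS}(\uu)\mid\Omega_{\uu}]\leq\kappa+o(1)
  \quad\text{for}\ \uu\in\cS.
  \label{eq:kappa}
\end{equation}

Finally, we count the bins in which transmission succeeds.
For fixed functions, $(\ba_{\K},\mm_{\K})$ picks one of the $N_{\K}$ bins
uniformly.
The number of bins that meet $\cS$ is exactly
\[
  \sum_{\uu\in\cS}\frac1{1+L_{\cS}(\uu)},
\]
because the terms belonging to each such bin add up to one.
In each of these bins the encoder selects a member of $\cS$, since $\cS$
is an initial segment. Different bins give different members.
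Therefore
\begin{align*}
  1-E[\Error]
  &\geq\frac1{N_{\K}}\sum_{\uu\in\cS}
  E\left[\frac1{1+L_{\cS}(\uu)}-e(\uu)\right]
  \\
  &\geq\frac1{N_{\K}}\sum_{\uu\in\cS}
  \left[\frac{P(\Omega_{\uu})}{1+E[L_{\cS}(\uu)\mid\Omega_{\uu}]}
    -E[e(\uu)]\right]
  \\
  &\geq\frac{\kappa}{1+\kappa}-o(1),
\end{align*}
where the second step is Jensen's inequality on the event $\Omega_{\uu}$,
and the third uses (\ref{eq:decode}), (\ref{eq:kappa}), and
$|\cS|=\kappa N_{\K}$.
Thus $\limsup_{n\to\infty}E[\Error]\leq1/[1+\kappa]$.
The code does not depend on $\kappa$, so $E[\Error]\to0$.
The rate of the $j$-th message is $\frac1n\log|\im\A'_j|$, which tends to
$R_j$.
\eop

\subsection{Proof of Theorem \ref{thm:low}}
\label{sec:proof-low}
Now let $\cS$ be the set of all minimizers of $D$ on $\U_{\K}^n$, so that
$\cS\subset\T$ for large $n$.
For each empirical distribution $\nu$ of length $n$, at least
$[n+1]^{-|\U_{\K}|}2^{nH(\nu)}$ sequences have that distribution
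\cite[Lemma 2.3]{CK}.
The set $\cS$ contains a whole class of this kind, with
$\nu\to\mu_{U_{\K}}$ by (\ref{eq:average}).
Hence $|\cS|\geq2^{n[H(U_{\K})-o(1)]}$.

Put $\kappa\equiv|\cS|/N_{\K}$.
By (\ref{eq:section}) and (\ref{eq:low}), we have $\kappa\to\infty$ and
\[
  \frac{|\cS_{\J}(\uu)|}{\kappa N_{\J}}
  =\frac{|\cS_{\J}(\uu)|N_{\J^c}}{|\cS|}
  \leq N_{\J^c}2^{-n[H(U_{\J^c})-o(1)]}=o(1)
\]
for $\uu\in\cS$ and non-empty $\J\subsetneq\K$.
Lemma~\ref{lem:hash} then gives
$E[1+L_{\cS}(\uu)\mid\Omega_{\uu}]\leq[1+o(1)]\kappa$.

Draw the functions and vectors as before. Take any divergence order and
independently permute the members of $\cS$ uniformly at random.
The result is again a divergence order.
Given the functions, each $\uu\in\cS$ is first in its bin with probability
$1/[1+L_{\cS}(\uu)]$. Therefore
\begin{align*}
  1-E[\Error]
  &\geq\frac1{N_{\K}}\sum_{\uu\in\cS}
  E\left[\frac{1-e(\uu)}{1+L_{\cS}(\uu)}\right]
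  \\
  &\geq\frac1{N_{\K}}\sum_{\uu\in\cS}P(\Omega_{\uu})
  \frac{\left(E[1-e(\uu)\mid\Omega_{\uu}]\right)^2}
  {E[1+L_{\cS}(\uu)\mid\Omega_{\uu}]}
  \\
  &\geq1-o(1),
\end{align*}
where the second step uses the Cauchy-Schwarz inequality and
$\sqrt{1-e(\uu)}\geq1-e(\uu)$, and the third uses (\ref{eq:decode}) and
$P(\Omega_{\uu})=1-o(1)$.
Some order, functions, and vectors do at least as well as this average.
\eop

\section{Conclusion}
We derived the Slepian-Wolf and broadcast coding theorems of \cite{MM10},
for finite alphabets and any number of terminals, from one estimate of the
number of sequences that share a bin with a given sequence.
Markov's inequality turns this estimate into a bound for the decoders, and
Jensen's inequality turns it into a bound for the encoder.
The argument concerns error probability only, and leaves open how to carry
out the minimum-divergence operation efficiently.

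\appendices

\section{Proof of Lemma \ref{lem:typical}}
\label{app:typical}
By the weak law of large numbers, $D(\uu)\to0$ in probability when $\uu$
is drawn from $\mu_{U_{\K}}$.
Hence $\mu_{U_{\K}}(\T)\to1$ if $\gamma_n\to0$ slowly enough.
For $\uu\in\T$, the divergence $D(\uu)$ is finite, so every letter of
$\uu$ lies in the support.
Pinsker's inequality
$\sum_u|\nu_{\uu}(u)-\mu_{U_{\K}}(u)|\leq\sqrt{2D(\uu)}$ gives
(\ref{eq:average}).
Taking $\phi\equiv-\log\mu_{U_{\J}|U_{\J^c}}$ in (\ref{eq:average}), we get
\[
  \mu_{U_{\J}|U_{\J^c}}(\uu'_{\J}|\uu'_{\J^c})
  =2^{-n[H(U_{\J}|U_{\J^c})+o(1)]}
  \quad\text{for}\ \uu'\in\T.
\]
The sum of these probabilities over $\T_{\J}(\uu)$ is at most one, which
proves (\ref{eq:section}).
For $\J=\K$ the sum tends to one, which proves (\ref{eq:size}).
\eop

\section{Proof of Lemma \ref{lem:hash}}
\label{app:hash}
Let $\sfA$ be a function that hashes the $j$-th component, and let $\A$,
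$\alpha$, and $\beta$ refer to its ensemble.
Call $\vv\neq\uu_j$ {\em exceptional} if
$P(\sfA\vv=\sfA\uu_j)>\alpha/|\im\A|$.
Let $\Omega^{\sfA}$ be the event that $\sfA\vv\neq\sfA\uu_j$ for every
exceptional $\vv$.
By (\ref{eq:hash}) and the union bound, $P(\Omega^{\sfA})\geq1-\beta$.
Moreover,
\begin{equation}
  P\left(\Omega^{\sfA}\ \text{and}\ \sfA\vv=\sfA\uu_j\right)
  \leq\frac{\alpha}{|\im\A|}
  \quad\text{for every}\ \vv\neq\uu_j,
  \label{eq:universal}
\end{equation}
because the left side is zero if $\vv$ is exceptional, and the bound holds
by definition otherwise.

Let $\Omega_{\uu}$ be the intersection of the events $\Omega^{\sfA}$.
There are at most $2k$ of them, so $P(\Omega_{\uu})=1-o(1)$.
Let $\uu'\neq\uu$ differ from $\uu$ exactly in the components $\J$.
By independence, we can multiply (\ref{eq:universal}) over the functions
that hash these components, and obtain
\[
  P\left(\Omega_{\uu}\ \text{and}\ \uu'\ \text{is in the bin of}\ \uu\right)
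  \leq\frac{1+o(1)}{N_{\J}}.
\]
The set $\G$ contains at most $|\G_{\J}(\uu)|$ such $\uu'$.
Summing over $\uu'$ and dividing by $P(\Omega_{\uu})$ gives (\ref{eq:load}).
The last assertion follows from Markov's inequality in the form
$P(L_{\G}(\uu)\geq1)\leq1-P(\Omega_{\uu})+E[L_{\G}(\uu)\mid\Omega_{\uu}]$.
\eop

\end{document}
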